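\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\str}{str}
\newcommand{\e}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{On the optimal distortion of sibling-linked trees\\ over Euclidean and doubling metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sibling-linked hierarchical well-separated tree (SLHST) is an HST with shortcuts between children of the same vertex. Li introduced these graphs to approximate earth mover distance over doubling metrics. We say that an SLHST has width $k$ if its shortcuts connect siblings in groups of at most $k$. Such a graph has treewidth at most $k$. We ask how much distortion the shortcuts can save, and whether they save anything when the dimension is unbounded.

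Our first result is that every $n$-point Euclidean metric, of any dimension and aspect ratio, embeds into a distribution of SLHSTs of width $k$ with distortion $O(\log n/\sqrt{\log k})$. So the $\Theta(\log n)$ bound for trees is beaten by every unbounded treewidth. For $\ell_p$ with $1\le p<\infty$ the distortion is $O(\log n/(\log k)^{1-1/\min(p,2)})$.

Our second result is a matching lower bound for every $p$ and every $k$ up to a fixed power of $n$. It holds even when the hosts are arbitrary graphs without a $K_{k+2}$ minor.

We also determine the optimal distortion of SLHSTs over doubling and planar metrics. In particular, Li's bound $O(\alpha/\e)$ for doubling dimension $\alpha$ and degree $n^\e$ is tight, and it improves to $\Theta(\sqrt\alpha/\e)$ for Euclidean metrics. One application is a polynomial time $o(\log n)$-approximation for Euclidean buy-at-bulk network design.
\end{abstract}

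\section{Introduction}

Let $(X,d)$ be a metric on $n$ points. A random weighted graph $H$ with $X\subseteq V(H)$ is an \emph{embedding of $X$ with distortion $D$} if, for all $x,y\in X$,
$$d_H(x,y)\ge d(x,y)\ \text{ always},\qquad \E[d_H(x,y)]\le D\cdot d(x,y).$$

Every metric embeds into hierarchical well-separated trees (HSTs) with distortion $O(\log n)$ (\cite{Bar96}, \cite{FRT03}). For trees this is tight already on the planar grid (\cite{AKPW95}, \cite{CG04}), so a better distortion needs richer hosts.

Such hosts are known for low dimensional and for planar metrics. Talwar \cite{Tal04} embedded metrics of doubling dimension $\alpha$ and aspect ratio $\Phi$ with distortion $1+\e$ into graphs of treewidth $(\alpha\log\Phi/\e)^{O(\alpha)}$. Li \cite{Li10} added links between the siblings of an HST, and obtained distortion $O(\alpha/\e)$ with degree $2^{O(\alpha)}n^{O(\e)}$. His hosts, the SLHSTs, are much more special than graphs of small treewidth: the earth mover distance (EMD) over them is exactly a sum of small EMDs. For planar metrics of polynomial aspect ratio, polylogarithmic treewidth is enough for distortion $1+\e$ (\cite{CLPP23}, \cite{CCC25}, \cite{Le26}).

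None of these results beats $O(\log n)$ for a general Euclidean metric, where $\alpha$ can be of order $\log n$. It is known that at a \emph{single} scale, random partitions of $n$ points in $\ell_p$ cost only $O((\log n)^{1/\min(p,2)})$ (\cite{CCG98}, \cite{LN05}, \cite{NR25}). But an embedding has to pay for all scales together. On the negative side, Carroll and Goel \cite{CG04} proved $\Omega(\log n)$ lower bounds for hosts of treewidth $k$ and for hosts excluding a minor of size $k$. These bounds lose a factor polynomial in $k$, so they give nothing once $k$ exceeds $\log n$.

In this paper we ask what sibling links are worth. If they may join siblings in groups of $k$, what is the best distortion, and is a bound on the doubling dimension needed at all?

\subsection{Our contribution}

We call the size of the largest group of linked siblings the \emph{width} of an SLHST. The width is at most the degree, and a plain HST has width 1. An SLHST of width $k$ has treewidth at most $k$, and hence no $K_{k+2}$ minor. Throughout, $1\le p<\infty$ is fixed, $q=\min(p,2)$, and $c>0$ is a small absolute constant.

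Our first result shows that the links help in every dimension. To our knowledge, it is the first embedding of general Euclidean metrics into treewidth $n^{o(1)}$ with distortion $o(\log n)$.

\begin{theorem}[Embedding]\label{T:upper}
For $2\le k\le n$, every $n$-point subset of $\ell_p$ embeds into SLHSTs of width at most $k$ with distortion
$$O\left(\frac{\log n}{(\log k)^{1-1/q}}\right).$$
\end{theorem}

For $p=2$ and $k=n^\e$ the distortion is $O(\sqrt{\log n/\e})$. One might hope for more from general graphs of treewidth $k$, which are far more powerful than SLHSTs in fixed dimension. Our second result rules this out.

\begin{theorem}[Lower bound]\label{T:lower}
For $2\le k\le n^c$, there is a set of at most $n$ points in $\ell_p$ such that every embedding of it into $K_{k+2}$-minor-free graphs has distortion
$$\Omega\left(\frac{\log n}{(\log k)^{1-1/q}}\right).$$
\end{theorem}

So the optimal distortion for Euclidean metrics is $\Theta(\log n/\sqrt{\log k})$ for three classes of hosts at once: SLHSTs of width $k$, graphs of treewidth $k$, and $K_{k+2}$-minor-free graphs. We can also settle the setting of \cite{Li10}.

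\begin{theorem}[Doubling and planar metrics]\label{T:doubling}
Let $2\le k\le n^c$ and $\alpha\ge3$. The optimal worst case distortion for embedding metrics with at most $n$ points into SLHSTs of width at most $k$ is $\Theta(\sigma\log n/\log k)$, where
\begin{enumerate}
\item $\sigma=\min(\alpha,\log k)$ for metrics of doubling dimension at most $\alpha$;
\item $\sigma=\min(\alpha,\log k)^{1/q}$ for subsets of $\ell_p$ of doubling dimension at most $\alpha$;
\item $\sigma=1$ for planar metrics.
\end{enumerate}
\end{theorem}

The upper bound in item 1 is essentially Li's. The lower bound shows that his $O(\alpha/\e)$ has the right dependence on both parameters. Finally we give two consequences of theorem \ref{T:upper}, stated for $p=2$.

\begin{theorem}[Applications]\label{T:apps}
Let $X\subset\ell_2$ have $n$ points, and let $2\le k\le n$. There is $D=O(\log n/\sqrt{\log k})$ for which the following hold.
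\begin{enumerate}
\item There is a random family of maps $\pi_g$ from $X$ to metrics $B_g$, with $|B_g|\le k+1$ and $\sum_g|B_g|=O(n)$, with this property. For all distributions $\mu,\nu$ on $X$, the sum $\sum_gEMD_{B_g}(\pi_g\mu,\pi_g\nu)$ is at least $EMD_X(\mu,\nu)$, and its expectation is at most $D\cdot EMD_X(\mu,\nu)$.
\item Uniform buy-at-bulk network design over $X$ has an algorithm with expected approximation ratio $D$, whose expected running time is $2^{O(k^3\log k)}$ times a polynomial.
\end{enumerate}
\end{theorem}

With $k\approx(\log n)^{1/4}$, item 2 gives ratio $O(\log n/\sqrt{\log\log n})$ in polynomial time. Tree embeddings give $O(\log n)$ (\cite{AA97}, \cite{FRT03}).

\subsection{Preliminaries}

Logarithms are to base 2 unless written $\ln$. Constants in upper bounds may depend on $p$. A finite subset of $L_p$ is isometric to a subset of a finite dimensional $\ell_p$, and $\ell_2$ is isometric to a subspace of $L_p$. So we may work in finite dimension, and every finite Euclidean metric occurs in $\ell_p$. A metric has doubling dimension at most $\alpha$ if each ball is covered by $2^\alpha$ balls of half its radius.

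We recall the hosts of \cite{Li10}. Take a rooted tree with leaf set $X$. The edges from an inner vertex $v$ to its children all have length $\Delta_v$, and $\Delta_u\le\Delta_v/2$ for each child $u$, where $\Delta_u=0$ for a leaf. The children of $v$ carry a metric $d_v\le2\Delta_v$, and two children $u,u'$ are joined by a \emph{link} of length $d_v(u,u')$. The resulting graph is an \emph{SLHST}. Each leaf below $v$ is within $2\Delta_v$ of $v$.

Links of length exactly $2\Delta_v$ change no distance, and we delete them. A \emph{group} is a connected component of the remaining links among the children of one vertex; it may be a single child. The \emph{width} is the largest size of a group. A group together with its parent is a \emph{block}. The blocks partition the edges and are glued at single vertices in a tree-like way, which gives the treewidth bound.

For a partition $P$, let $P(x)$ be the part containing $x$. A random partition is \emph{$R$-bounded} if its parts always have diameter at most $R$. It has \emph{rate} $\eta$ if $\Pr[P(x)\ne P(y)]\le\eta\, d(x,y)$ for all $x,y$. If each part is partitioned again with rate $\eta'$, the result has rate $\eta+\eta'$. A metric is \emph{$\sigma$-separable} if for every $R>0$ it has an $R$-bounded random partition of rate $\sigma/R$. We use three known facts:
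\begin{itemize}
\item finite subsets of $\ell_2^m$ are $O(\sqrt m)$-separable, with efficient sampling \cite{CCG98};
\item finite metrics of doubling dimension $\alpha\ge1$ are $O(\alpha)$-separable \cite{GKL03};
\item planar metrics are $O(1)$-separable \cite{KPR93}.
\end{itemize}

\section{Overview of the proofs}

When two points are separated in an HST, they pay the diameter of their last common cluster. With sibling links they pay only the diameters of the two child clusters. So we look for a hierarchical clustering with branching $k$ in which this smaller payment is low.

Li's construction reduces the \emph{diameter} by a large factor at each level. In high dimension even a factor of 2 may need almost $n$ children. We reduce the \emph{cardinality} instead, by a factor $t=k^{\Theta(1)}$ in each round, in the spirit of measured descent \cite{KLMN04}. There are $O(\log n/\log t)$ rounds in expectation, so it is enough that one round costs $O(\sqrt{\log t})$ in $\ell_2$. In a round, each point $x$ is treated at just one scale, namely its distance to a set $N$ of $t$ centers. At that scale the set looks like a neighborhood of $t$ points, so $O(\log t)$ random projections are enough to partition it. Different points use different scales, and so a round may create many parts. We arrange them in a hierarchy of small branching, using the fact that $N$ has only $O(t^2)$ relevant scales.

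The lower bounds use a grid of dimension $m=\Theta(\log k)$, or less. As in \cite{AKPW95} and \cite{CG04}, we count the stretched edges at each scale and add up. Separators of a minor-free host break the grid into pieces whose volume is too large by a factor $2^{O(m)}k^{O(1)}$. The isoperimetric inequality only sees the $m$-th root of the volume, and so this loss becomes a constant.

\section{Sibling-linked trees from hierarchies}

A \emph{partial hierarchy} on $S$ is a laminar family of nonempty subsets that contains $S$ and whose minimal members partition $S$. It is a \emph{hierarchy} if these members are singletons. Its \emph{branching} is the largest number of children of a member. We write $\phi(x,y)$ for the diameter of the largest member that contains $x$ but not $y$, and set $\phi(x,y)=0$ if there is none.

\begin{lemma}\label{L:hier}
A hierarchy on $X$ with branching at most $k$ gives an SLHST $T$ of width at most $k$ such that
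$$d(x,y)\le d_T(x,y)\le d(x,y)+8\phi(x,y)+8\phi(y,x).$$
Moreover $T$ has fewer than $2n$ vertices, and each vertex $u$ has a center $c_u$ among its leaves such that every edge $uu'$ has length at least $d(c_u,c_{u'})$.
\end{lemma}

\begin{proof}
For a member $S$, let $\Delta_S$ be the least power of two that is at least $\diam S$, or 0 for a singleton. Choose any $c_S\in S$. Keep $X$ and every member whose $\Delta$ is smaller than that of its parent. The kept members, ordered by inclusion, form the tree. A discarded member has the same $\Delta$ as its nearest kept ancestor.

For distinct children $u,u'$ of a kept $v$, let $d_v(u,u')=d(c_u,c_{u'})$ if they have the same parent in the hierarchy, and let $d_v(u,u')=2\Delta_v$ otherwise. This is a metric, and the groups have size at most $k$. Every edge is at least as long as the distance between its centers, so $d_T\ge d$.

Let $S$ be the smallest member containing $x\ne y$, and let $u\ni x$ and $u'\ni y$ be children of $S$ in the hierarchy. If both are kept, then
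$$d_T(x,y)\le2\Delta_u+d(c_u,c_{u'})+2\Delta_{u'}\le d(x,y)+5\diam u+5\diam u'.$$
If, say, $u$ is discarded, then $x$ and $y$ lie below a kept $v$ with $\Delta_v=\Delta_u$. So $d_T(x,y)\le4\Delta_u\le8\diam u$.
\end{proof}

\subsection{One round of splitting}

The only property of $X$ that we need is the following.

\begin{definition}[partitionable]\label{D:part}
Let $t\ge9$ be an integer and $\beta,\lambda\ge1$. We say $X$ is \emph{$(t,\beta,\lambda)$-partitionable} if the following holds. Whenever $Y\subseteq X$ lies within distance $\rho>0$ of a set $N\subseteq X$ with $|N|\le t$, there is a $\lambda\rho$-bounded random partition $P$ of $Y$ with rate $\beta/\rho$ such that
$$\Pr[P(x)=P(y)]\le1/t\quad\text{whenever }d(x,y)\ge\rho/4 .$$
\end{definition}

For the rest of this section $X$ is $(t,\beta,\lambda)$-partitionable and $\kappa=2\lambda+2\ge4$.

\begin{claim}\label{C:merge}
For $Y,N,\rho$ as above, there is a $\kappa\rho$-bounded random partition of $Y$ into at most $t^2$ parts, with rate $\beta/\rho$, in which points at distance at least $\rho/4$ share a part with probability at most $2/t$.
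\end{claim}

\begin{proof}
Give each part of $P$ two labels: a point of $N$ within $\rho$ of one of its points, and an independent uniform color in $[t]$. Merge the parts that agree in both labels. A merged part lies within $(\lambda+1)\rho$ of its point of $N$. Two different parts are merged with probability at most $1/t$.
\end{proof}

Algorithm \ref{A:split} performs one round. Its set $N$ is a density net \cite{CDG06}, and its shells follow the Whitney-type decompositions of \cite{CKR04} and \cite{LN05}.

\begin{algorithm}[ht]
\caption{$split(S)$}\label{A:split}
\textbf{Input:} A set $S\subseteq X$ with $|S|\ge2$;\\
\textbf{Output:} A partial hierarchy on $S$, whose minimal members are called \emph{cells}.
\begin{algorithmic}[1]
\STATE If $|S|\le t$, return $S$ and its singletons.
\STATE For $x\in S$, let $r(x)$ be the least $r$ such that $B(x,r)=\{y\in S:d(x,y)\le r\}$ has at least $|S|/t$ points.
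\STATE Scan $S$ by increasing $r(x)$. Put $x$ into $N$ if $B(x,r(x))$ misses the balls of the points already in $N$. Let $\delta(x)=d(x,N)$.
\STATE Choose $\theta$ uniformly in $[0,1)$, and let $\rho_j=2^{j+\theta}$ for $j\in\mathbb Z$.
\STATE Partition each \emph{shell} $Y_j=\{x\in S:\rho_{j-1}<\delta(x)\le\rho_j\}$ by claim \ref{C:merge} with $\rho=\rho_j$. The cells are these parts and the singletons of $N$.
\STATE Call $j$ \emph{quiet} if no distance between points of $N$ lies in $(\rho_j,(\kappa+2)\rho_j]$. For quiet $j$, the relation $d\le\rho_j$ is an equivalence on $N$. Each class $C$ defines a \emph{$j$-core} $\{x\in S:d(x,C)\le\rho_j\}$.
\RETURN the family of all cells and all cores.
\end{algorithmic}
\end{algorithm}

The balls chosen in line 3 are disjoint, so $|N|\le t$. The ball of any $x$ meets a chosen ball of radius at most $r(x)$, so
\begin{equation}\label{E:net}
\delta(x)\le2r(x).
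\end{equation}

\begin{lemma}\label{L:split}
Algorithm \ref{A:split} returns a partial hierarchy with the following properties.
\begin{enumerate}
\item Its branching is at most $\kappa t^4$, and every cell is a proper subset of $S$.
\item If $|S|>t$, then for each $x\in S$ the cell of $x$ has expected size at most $3|S|/t$.
\item For all $x,y\in S$, $\E[\phi(x,y)]\le6\kappa\beta\, d(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Everything is clear if $|S|\le t$, so let $|S|>t$.

(1) Let $j$ be quiet. The $j$-cores cover $\{\delta\le\rho_j\}$, have diameter at most $3\rho_j$, and are more than $\kappa\rho_j$ apart. So a subset of $\{\delta\le\rho_j\}$ of diameter at most $\kappa\rho_j$ lies in a single $j$-core. This applies to the singletons of $N$, and for $i\le j$ to the cells of $Y_i$ and to the $i$-cores. All other cells miss the $j$-cores. Hence the family is laminar, and every core is a union of cells. For large $j$ the only core is $S$. The cells are proper subsets since $N\neq\emptyset$.

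A pair of points of $N$ prevents at most $\lceil\log(\kappa+2)\rceil\le\kappa$ indices from being quiet. So at most $\kappa t^2/2$ indices are not quiet. A member $F$ that is not a cell is a core with at least two points. Let $j$ be the least index for which $F$ is a $j$-core, and let $i$ be the largest quiet index below $j$. Then $F$ is partitioned into $i$-cores and cells of $Y_{i+1},\dots,Y_j$, and all of these are proper subsets of $F$. So $F$ has at most $t+(\kappa t^2/2+1)t^2\le\kappa t^4$ children.

(2) This is clear for $x\in N$. Otherwise fix $\theta$ and let $x\in Y_j$. By (\ref{E:net}), $\rho_j/4<\delta(x)/2\le r(x)$. So fewer than $|S|/t$ points are within $\rho_j/4$ of $x$. Each other point is in the cell of $x$ with probability at most $2/t$.

(3) Let $\delta^-\le\delta^+$ be the numbers $\delta(x),\delta(y)$ in order, so that $\delta^+-\delta^-\le d(x,y)$. Let $W$ be the event that some $\rho_j$ lies in $[\delta^-,\delta^+)$. Then
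\begin{equation}\label{E:W}
\delta^+\Pr[W]\le2d(x,y).
\end{equation}
This is trivial if $d(x,y)\ge\delta^+/2$. Otherwise $\Pr[W]\le\log(\delta^+/\delta^-)\le-\log(1-d(x,y)/\delta^+)\le2d(x,y)/\delta^+$.

If $\phi(x,y)>0$, the member that defines it is of one of four kinds.
\begin{itemize}
\item It is a cell of $Y_j$, and $y\in Y_j$. For each $\theta$, this case contributes at most $\kappa\rho_j\cdot\beta d(x,y)/\rho_j$ to the expectation.
\item It is a cell of $Y_j$, and $y\notin Y_j$. Then $W$ holds and $\phi(x,y)\le\kappa\rho_j\le2\kappa\delta^+$.
\item It is a $j$-core, and $\delta(y)>\rho_j$. Then $W$ holds and $\phi(x,y)\le3\rho_j\le2\kappa\delta^+$.
\item It is a $j$-core, and $\delta(y)\le\rho_j$. Then $y$ is in another $j$-core, so $\phi(x,y)\le3\rho_j\le d(x,y)$.
\end{itemize}
By (\ref{E:W}), $\E[\phi(x,y)]\le(\kappa\beta+4\kappa+1)d(x,y)\le6\kappa\beta\, d(x,y)$.
\end{proof}

\subsection{Iterating the rounds}

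\begin{lemma}\label{L:main}
A $(t,\beta,\lambda)$-partitionable metric on $n\ge t$ points embeds into SLHSTs of width at most $\kappa t^4$ with distortion $O(\kappa\beta\log n/\log t)$.
\end{lemma}

\begin{proof}
Run $split(X)$, and recurse with fresh randomness on every cell that is not a singleton. Cells are proper subsets, so this ends after fewer than $n$ calls. The outputs together form a hierarchy with branching at most $\kappa t^4$.

Fix $x\neq y$, and let $S_i$ be the cell of $x$ after $i$ rounds, with $S_0=X$. Let $Z_i=|S_i|$ if $|S_i|\ge2$, and $Z_i=0$ otherwise. Lemma \ref{L:split}(2) and line 1 give $\E[Z_{i+1}]\le(3/t)\E[Z_i]$. Since $t\ge9$, we get $\Pr[y\in S_i]\le\min(1,nt^{-i/2})$.

The largest member containing $x$ but not $y$ is created by the last call whose input contains both. Applying lemma \ref{L:split}(3) conditionally on each $S_i$,
$$\E[\phi(x,y)]\le6\kappa\beta\, d(x,y)\sum_{i\ge0}\Pr[y\in S_i]\le6\kappa\beta\left(\frac{2\log n}{\log t}+3\right)d(x,y).$$
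Now apply lemma \ref{L:hier}.
\end{proof}

\section{Partitions near a small set, proof of theorem \ref{T:upper}}

We need partitions of $Y$ whose rate depends on $t$ and not on $|Y|$. Part (a) below is locality sensitive hashing by projection and ball carving, as in \cite{AI06} and \cite{Ngu13}. Part (b) is close to the partitions used for Lipschitz extension in \cite{LN05}. We need a diameter bound that holds with certainty, so we give a direct proof.

\begin{lemma}\label{L:stable}
Let $1<p\le2$. There is a constant $\lambda_p\ge1$ such that the following hold for every finite $Y\subset\ell_p$, $t\ge2$ and $\rho>0$.
\begin{enumerate}
\item[(a)] $Y$ has a random partition of rate $O((\log t)^{1/q}/\rho)$ in which points at distance at least $\rho$ share a part with probability at most $1/t$.
\item[(b)] If $Y$ lies within $\rho$ of a set $N\subset\ell_p$ with $|N|\le t$, then $Y$ has a $\lambda_p\rho$-bounded random partition of rate $O((\log t)^{1/q}/\rho)$.
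\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be a symmetric $p$-stable variable, scaled so that $\E|\xi|=1$. Choose $0<b\le1$ with $\Pr[|\xi|\le2b]\le1/16$. Let $G$ be a matrix with $m=\lceil\log4t\rceil$ rows, whose entries are independent copies of $\xi$. For $z\ne0$, the coordinates of $Gz$ are independent copies of $\|z\|_p\,\xi$. Hence
\begin{equation}\label{E:stable}
\E\|Gz\|_1=m\|z\|_p,\qquad\E\|Gz\|_2\le\sqrt2\,m^{1/p}\|z\|_p,\qquad\Pr\big[\|Gz\|_1\le bm\|z\|_p\big]\le\frac1{4t}.
\end{equation}
The second bound follows from Khintchine's inequality $\|v\|_2\le\sqrt2\,\E|\sum_i\pm v_i|$, because a signed sum of $m$ copies of $\xi$ is distributed as $m^{1/p}\xi$. The third event forces at least $m/2$ coordinates to have absolute value at most $2b\|z\|_p$. This has probability at most $2^m16^{-m/2}=2^{-m}$.

For $\tau>0$, take a $\tau\sqrt m$-bounded partition of $G(Y)\subset\ell_2^m$ of rate $O(1/\tau)$, and let $P_\tau$ be its pullback to $Y$. By (\ref{E:stable}), $P_\tau$ has rate $O(m^{1/p}/\tau)$. Points $x,y$ in one part satisfy $\|G(x-y)\|_1\le\tau m$. So $P_{b\rho}$ proves (a).

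For (b), let $R=6\rho/b$. A \emph{trial} samples $G$ and $P_\rho$, and an independent uniform $R'\in[R,2R]$. In each part it picks a point $y_0$, and proposes to the whole part a point $z\in N$ minimizing $\|G(y_0-z)\|_1$. A point $x$ \emph{accepts} its proposal $z$ if $d(x,z)\le R'$.

Each $x$ accepts with probability at least $1/2$. To see this, fix $z_x\in N$ within $\rho$ of $x$. By the choice of $z$,
$$\|G(x-z)\|_1\le\|G(x-y_0)\|_1+\|G(y_0-z_x)\|_1\le2\rho m+\|G(x-z_x)\|_1 .$$
By Markov's inequality, this is at most $6\rho m$ with probability at least $3/4$. By a union bound, with probability at least $3/4$ all $z'\in N$ satisfy $\|G(x-z')\|_1\ge bm\,d(x,z')$. If both events occur, then $d(x,z)\le R$.

Run independent trials, label each point with the first proposal that it accepts, and partition $Y$ by label. The partition is $4R$-bounded, so we take $\lambda_p=24/b$. Suppose that $x$ and $y$ get different labels, and consider the first trial in which one of them accepts. In that trial either $P_\rho$ separates them, or they have a common proposal $z$ and $R'$ falls between $d(x,z)$ and $d(y,z)$. In a given trial this has probability $O(m^{1/p}d(x,y)/\rho)$. Independently of trial $i$, both points are still unlabelled at its start with probability at most $2^{1-i}$. Summing over $i$ gives the rate.
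\end{proof}

For $p>2$ we use the Mazur map, as in \cite{KP25}, together with the localization and induction on scales of Naor and Ren \cite{NR25}. The induction takes the following form.

\begin{claim}\label{C:halve}
Let $Y$ be finite. Suppose that for every $R\ge2R_0$, each subset of $Y$ of diameter at most $R$ has an $R/2$-bounded random partition of rate $\sigma/R$. Then $Y$ has an $R_0$-bounded random partition of rate $\sigma/R_0$.
\end{claim}

\begin{proof}
Refine successively with $R=2^iR_0$, from a large $i$ down to $i=1$, and add the rates.
\end{proof}

\begin{lemma}\label{L:mazur}
Let $2<p<\infty$. Then lemma \ref{L:stable}(b) holds for a suitable $\lambda_p$, and lemma \ref{L:stable}(a) holds for sets $Y$ of diameter at most $4\lambda_p\rho$.
\end{lemma}

\begin{proof}
On the unit ball of $\ell_p$, the Mazur map $\psi(z)_i=\mathrm{sign}(z_i)|z_i|^{p/2}$ satisfies
$$2^{1-p/2}\|z-z'\|_p^{p/2}\le\|\psi(z)-\psi(z')\|_2\le(p/2)\|z-z'\|_p$$
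(see \cite[Section 9.1]{BL00}). After translating and scaling, every subset of $\ell_p$ of diameter at most $R$ has a map $f$ into $\ell_2$ with
\begin{equation}\label{E:mazur}
a_pR\,(d(x,y)/R)^{p/2}\le\|f(x)-f(y)\|_2\le d(x,y),
\end{equation}
where $a_p>0$ depends only on $p$. Let $\gamma=2a_p4^{-p/2}$ and $\lambda_p=\max(1,\lambda_2/\gamma)$.

For (b), let $Z\subseteq Y$ have diameter at most $R$, where $R\ge2\lambda_p\rho$. Let $N'$ consist of the points of $N$ within $\rho$ of $Z$. Then $Z\cup N'$ has diameter at most $2R$. Take $f$ on this set from (\ref{E:mazur}), with $2R$ in place of $R$. Points more than $R/2$ apart have images more than $\gamma R$ apart. Also, $f(Z)$ lies within $\rho\le\gamma R/\lambda_2$ of $f(N')$. The case $p=2$ gives a $\gamma R$-bounded partition of $f(Z)$ with rate $O(\sqrt{\log t}/R)$. Its pullback is $R/2$-bounded and has the same rate. Now use claim \ref{C:halve} with $R_0=\lambda_p\rho$.

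For (a), take $f$ on $Y$ with $R=4\lambda_p\rho$. Points at least $\rho$ apart have images at least $\gamma'\rho$ apart, where $\gamma'>0$ depends only on $p$. Apply the case $p=2$ to $f(Y)$ at scale $\gamma'\rho$, and pull back.
\end{proof}

\begin{proof}[Proof of theorem \ref{T:upper}]
For $p=1$ use \cite{FRT03}. Let $p>1$, and let $Y,N,\rho$ be as in definition \ref{D:part}. Apply (b) at scale $\rho$, and then apply (a) at scale $\rho/4$ inside each part. This shows that $X$ is $(t,O((\log t)^{1/q}),\lambda_p)$-partitionable for every $t\ge9$.

Take $t=\lfloor(k/\kappa)^{1/4}\rfloor$. If $t<9$, then $k$ is bounded and \cite{FRT03} suffices. Otherwise $\log t=\Theta(\log k)$, and lemma \ref{L:main} gives width at most $k$ and distortion $O((\log k)^{1/q}\log n/\log k)$.
\end{proof}

\section{Grids in minor-free graphs, proof of theorem \ref{T:lower}}

Let $Q=[M]^m$ be the grid with the $\ell_1$ metric. For a graph $H\supseteq Q$ whose metric dominates that of $Q$, define
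$$\str(H)=\frac1{m|Q|}\sum_{xy\text{ an edge of }Q}d_H(x,y).$$
There are at most $m|Q|$ edges, and they have length 1 in every $\ell_q$. If $d_H$ dominates the $\ell_q$ metric, then $m^{1-1/q}d_H$ dominates the $\ell_1$ metric. Averaging over the edges gives the following.

\begin{claim}\label{C:avg}
Consider a class of hosts that is closed under scaling. If $\str(H)\ge s$ for every host that dominates $Q$, then every embedding of $([M]^m,\ell_q)$ into the class has distortion at least $s/m^{1-1/q}$.
\end{claim}

For finite $P\subset\mathbb Z^m$, let $\partial P$ be the set of edges of $\mathbb Z^m$ with exactly one end in $P$. Note that $|\partial Q|=2m|Q|/M$. Each axis-parallel line that meets $P$ contains two edges of $\partial P$. So the Loomis--Whitney inequality \cite{LW49} and the AM--GM inequality give
\begin{equation}\label{E:iso}
|\partial P|\ge2m|P|^{1-1/m}.
\end{equation}
Choosing signs and absolute values separately, for an integer $r\ge0$ we have
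\begin{equation}\label{E:vol}
|\{z\in\mathbb Z^m:\|z\|_1\le r\}|\le2^m\binom{r+m}{m}.
\end{equation}

We also need separators for region intersection graphs, a subject studied by Lee \cite{Lee17}. A weak bound is enough here, and we prove it in the appendix.

\begin{lemma}\label{L:frag}
Let $H$ be $K_h$-minor-free. Let $I$ be the intersection graph of $n'$ connected vertex sets of $H$, and let $D\ge1$ bound the degrees of $I$. For every $s\ge1$, one can delete at most $C_0h^{12}D^2n's^{-1/5}$ vertices of $I$ so that every remaining component has at most $s$ vertices. Here $C_0$ is an absolute constant.
\end{lemma}

Fix a power of two $A$ so large that $C_0(2^{25}A^{-1/10})^m\le1/4$ for all $m\ge1$.

\begin{lemma}\label{L:scale}
Let $m\ge\max(10,\log h)$, and let $H$ be a $K_h$-minor-free graph that dominates $Q$. Let $M$ and $w\ge1$ be powers of two with $4Aw\le M$. Then at least $m|Q|/(36Aw)$ edges $xy$ of $Q$ have $d_H(x,y)>mw$.
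\end{lemma}

\begin{proof}
Call these edges \emph{long}, let $L$ be their number, and call the other edges of $Q$ \emph{short}. Tile $Q$ by cubes of side $w$. A \emph{piece} is a connected component of a cube under the short edges inside that cube. For a piece $P$, let $\iota(P)$ count the edges of $\partial P$ inside its cube. They are all long, so $\sum_P\iota(P)\le2L$.

The size of $\partial P$ is twice the number of maximal axis-parallel runs of points of $P$. At most $m|P|/w$ runs have the full length $w$. Every other run ends at an edge counted by $\iota(P)$, and different runs end at different edges. Thus
\begin{equation}\label{E:runs}
|\partial P|\le2m|P|/w+2\iota(P).
\end{equation}
Call $P$ \emph{small} if $|P|\le(w/2)^m$, and \emph{large} otherwise. For a small piece, (\ref{E:iso}) gives $|\partial P|\ge4m|P|/w$, and then (\ref{E:runs}) gives
\begin{equation}\label{E:small}
|\partial P|\le4\iota(P).
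\end{equation}

Each cube has at most $2^m$ large pieces. The \emph{region} of a large piece $P$ is the set of vertices of $H$ within distance $mw$ of $P$. It is connected in $H$, since balls are connected and $P$ is connected by short edges. Let $I$ be the intersection graph of the regions. Large pieces joined by a short edge are adjacent in $I$.

If two pieces are adjacent in $I$, then by domination they contain points at $\ell_1$ distance at most $2mw$. The index vectors of their cubes then differ by at most $3m$ in $\ell_1$. By (\ref{E:vol}), the degrees of $I$ are at most $2^m\cdot2^m\binom{4m}m\le2^{6m}$.

Apply lemma \ref{L:frag} with $s=A^m$, $h\le2^m$ and $n'\le2^m|Q|/w^m$. Each piece has at most $w^m$ points, so the deleted pieces contain at most
$$C_02^{25m}A^{-m/5}|Q|\le|Q|/(4A)$$
points, where we used $m/5\ge1+m/10$. Let $U$ be the sum of $|\partial P|$ over the small pieces and the deleted pieces. By (\ref{E:runs}) and (\ref{E:small}),
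$$U\le8L+\frac{m|Q|}{2Aw}.$$

Merge the pieces of each remaining component of $I$ into a \emph{cluster}. No short edge joins two different clusters. The clusters, the small pieces and the deleted pieces partition $Q$ into sets of at most $(Aw)^m$ points. By (\ref{E:iso}), their boundaries have total size at least $2m|Q|/(Aw)$. An edge of $\partial Q$ is counted once in this total. Any other edge in it is counted twice, and either is long or lies in the boundary of a small or deleted piece. Therefore
$$\frac{2m|Q|}{Aw}\le\frac{2m|Q|}M+2L+2U\le\frac{m|Q|}{2Aw}+18L+\frac{m|Q|}{Aw},$$
which is the claimed bound on $L$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T:lower}]
Let $h=k+2$ and $m=\max(10,\lceil\log h\rceil)=\Theta(\log k)$. Let $M$ be the largest power of two with $M^m\le n$. If $c$ is small enough, then $M\ge(4A)^2$ and $m\log M\ge\frac12\log n$.

Let $H$ be a $K_h$-minor-free graph that dominates $Q$. For each edge $xy$, the numbers $mw<d_H(x,y)$ with $w$ a power of two add up to at most $2d_H(x,y)$. Lemma \ref{L:scale} applies to at least $\frac12\log M$ values of $w$, so
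$$\str(H)\ge\frac1{2m|Q|}\sum_wmw\cdot\frac{m|Q|}{36Aw}\ge\frac{m\log M}{144A}=\Omega(\log n).$$
By claim \ref{C:avg}, the metric $([M]^m,\ell_q)$ needs distortion $\Omega(\log n/m^{1-1/q})$. This metric occurs in $\ell_p$.
\end{proof}

\section{Entropy along the tree, proof of theorem \ref{T:doubling}}

When $k$ is much larger than $2^m$, graphs of treewidth $k$ can approximate the grid very well \cite{Tal04}. The next lemma shows that SLHSTs gain only a logarithmic factor.

\begin{lemma}\label{L:entropy}
Let $M\ge12$ and $k\ge2^m$. Every SLHST $T$ of width at most $k$ that dominates $Q$ satisfies
$$\str(T)\ge m\left(\frac{\ln(|Q|/12^m)}{144\log k}-\frac18\right).$$
\end{lemma}

\begin{proof}
We identify a vertex, or a set of siblings, with the set of leaves below it. Let $\Delta^*=mM/8$, and call $v$ \emph{low} if $\Delta_v<\Delta^*$. The root is not low, since $\diam Q\ge mM/2$. A \emph{bundle} is the set of low members of a group, when this set is nonempty. For a bundle $g$ with parent $v$, define
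$$(\omega_g,n_g)=\begin{cases}(\Delta_v,|v|)&\text{if $v$ is low,}\\(\Delta^*,|Q|)&\text{otherwise.}\end{cases}$$
We estimate $\sum_g\omega_g|\partial g|$ in two ways.

If $x\in g$ and $y\in Q\setminus g$, then $d_T(x,y)\ge\omega_g$. Indeed, if $y$ is not below the group of $g$, every path from $x$ to $y$ uses an edge from $v$ to a child. Otherwise $y$ is below a member $u$ of the group that is not low, and every path uses an edge from $u$ to a child.

The bundles containing a given $x$ form a chain. The first has weight $\Delta^*$. The other weights are smaller, and among them each is at most half the previous one. So the total weight of any subfamily of the chain is at most three times its largest weight. Treating the edges of $\partial Q$ separately,
\begin{equation}\label{E:up}
\sum_g\omega_g|\partial g|\le6m|Q|\str(T)+3\Delta^*|\partial Q|=6m|Q|\str(T)+\tfrac34m^2|Q|.
\end{equation}

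Now let $g$ be a bundle with $n_g\ge12^m$. We claim that $\omega_g\ge mn_g^{1/m}/48$. This is clear if its parent $v$ is not low. If $v$ is low, its leaves have diameter $r\le4\Delta_v$, and (\ref{E:vol}) gives $n_g^{1/m}\le6(r/m+1)$. Hence $r\ge mn_g^{1/m}/12$, as needed. By (\ref{E:iso}),
\begin{align*}
\omega_g|\partial g|&\ge\frac{m^2}{24}|g|\left(\frac{n_g}{|g|}\right)^{1/m}\ge\frac{m^2}{24}|g|\left(1+\frac1m\ln\frac{n_g}{|g|}\right)\\
&\ge\frac{m^2}{24\log k}|g|\left(\ln k+\ln\frac{n_g}{|g|}\right)\ge\frac{m^2}{24\log k}\sum_{u}|u|\ln\frac{n_g}{|u|},
\end{align*}
where $u$ ranges over the members of $g$. The last step holds because the distribution $|u|/|g|$ has at most $k$ outcomes, and so its entropy is at most $\ln k$.

Sum over these bundles, and charge $\ln(n_g/|u|)$ to each leaf of $u$. The charges of a leaf telescope from $|Q|$ down to a size below $12^m$. Hence
$$\sum_g\omega_g|\partial g|\ge\frac{m^2|Q|}{24\log k}\ln\frac{|Q|}{12^m}.$$
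Comparing with (\ref{E:up}) proves the lemma.
\end{proof}

\begin{proof}[Proof of theorem \ref{T:doubling}]
\emph{Upper bounds.} A $\sigma$-separable metric with $\sigma\ge1$ is $(t,5\sigma,1)$-partitionable for every $t$, by a $\rho/5$-bounded partition. Choosing $t$ as in the proof of theorem \ref{T:upper}, we get distortion $O(\sigma\log n/\log k)$. This gives item 3, and together with \cite{FRT03} it gives item 1. Item 1 covers the case $p=1$ of item 2.

Let $p>1$, and let $X\subset\ell_p$ have doubling dimension at most $\alpha$. A subset of diameter at most $R$ lies within $R/(2\lambda_p)$ of $2^{O(\alpha)}$ points. By part (b) of lemma \ref{L:stable} or \ref{L:mazur}, and claim \ref{C:halve}, $X$ is $O(\alpha^{1/q})$-separable. (For $p\ge2$ this is a theorem of \cite{NR25}.) Item 2 follows by taking the better of the resulting bound and theorem \ref{T:upper}.

\emph{Lower bounds.} Let $m=\min(\lfloor\alpha/3\rfloor,\lfloor\log k\rfloor)$ for items 1 and 2, and $m=1$ for item 3. Let $M=\lfloor n^{1/m}\rfloor$. By volume comparison, a subset of an $m$-dimensional normed space has doubling dimension at most $m\log5\le3m$. For $m=1$ the grid is a path, which is planar. We have $|Q|/12^m\ge n/24^m\ge n/k^5$. So for small enough $c$, lemma \ref{L:entropy} gives $\str(T)=\Omega(m\log n/\log k)$. Now use claim \ref{C:avg}, with the $\ell_1$ metric for items 1 and 3 and the $\ell_q$ metric for item 2.
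\end{proof}

\section{Decomposition over the blocks, proof of theorem \ref{T:apps}}

Sample $T$ from theorem \ref{T:upper}. For a group $g$ with parent $v$, let $B_g=g\cup\{v\}$ be its block, with the metric $d_T$. Let $\pi_g$ send each leaf below a member $u$ of $g$ to $u$, and every other leaf to $v$. A simple path from $x$ to $y$ in $T$ consists of one simple path from $\pi_g(x)$ to $\pi_g(y)$ in each block, and these paths can be chosen independently. By lemma \ref{L:hier}, $\sum_g|B_g|=O(n)$.

\begin{proof}[Proof of item 1]
We argue as in \cite{Li10}. The EMD over a graph is the least cost of a flow with divergence $\mu-\nu$. A flow in $T$ has this divergence exactly when its restriction to each block $B_g$ has divergence $\pi_g\mu-\pi_g\nu$. So the sum in the statement equals $EMD_T(\mu,\nu)$. It is at least $EMD_X(\mu,\nu)$ by domination. The bound on its expectation follows by using, in $T$, an optimal coupling for $X$.
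\end{proof}

In uniform buy-at-bulk network design we are given demands between pairs of points of $X$, and a concave nondecreasing function $f$ with $f(0)=0$. Each demand must be routed on a path in the complete graph on $X$. The cost is $\sum_ed(e)f(\mathrm{load}(e))$. We measure time in arithmetic operations on reals.

\begin{proof}[Proof of item 2]
We follow the reduction of \cite{AA97}. Note that $f$ is subadditive. Replace each edge of an optimal solution by a shortest path in $T$. This gives a solution in $T$ of expected cost at most $D\cdot OPT$. Conversely, replacing each vertex of $T$ by its center turns a solution in $T$ into a solution in $X$ of no larger cost, by lemma \ref{L:hier}.

The problem in $T$ splits into one problem for each block. In a block, the cost is a concave function of the fractional routing, so some optimal solution sends all demands with the same two ends on the same simple path. There are $2^{O(k^3\log k)}$ such solutions, and we try them all.

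Finally, $T$ can be sampled in expected polynomial time. There are fewer than $n$ calls to $split$, each with at most $n$ nonempty shells. Cores need only be computed at the indices where $\{\delta\le\rho_j\}$ or the classes of $N$ change. Lemma \ref{L:stable}(b) labels all points after $O(\log n)$ trials in expectation.
\end{proof}

\section{Conclusions}

We have determined the tradeoff between width and distortion of SLHSTs for $\ell_p$, doubling and planar metrics. For $\ell_p$ metrics of unbounded dimension, these simple hosts are optimal in the worst case among all graphs that exclude a minor of comparable size.

Our lower bounds concern embeddings of the underlying metric. They do not limit algorithms for EMD that work in other ways. It would be interesting to know which other normed spaces allow distortion $o(\log n)$ at width $n^{o(1)}$. By theorem \ref{T:lower}, such a space cannot contain all $\ell_1^m$ with uniformly bounded distortion. By lemma \ref{L:main}, it is enough that its finite subsets are $(t,o(\log t),O(1))$-partitionable.

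\begin{thebibliography}{99}
\small
\bibitem{AKPW95} N. Alon, R. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{AI06} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. \emph{FOCS}, 2006.
\bibitem{AA97} B. Awerbuch and Y. Azar. Buy-at-bulk network design. \emph{FOCS}, 1997.
\bibitem{Bar96} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem{BL00} Y. Benyamini and J. Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol. 1}. AMS, 2000.
\bibitem{CKR04} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.} 34, 2004.
\bibitem{CG04} D. Carroll and A. Goel. Lower bounds for embedding into distributions over excluded minor graph families. \emph{ESA}, 2004. Corrected version: arXiv:0807.4582.
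\bibitem{CDG06} T.-H. H. Chan, M. Dinitz and A. Gupta. Spanners with slack. \emph{ESA}, 2006.
\bibitem{CCC25} H.-C. Chang, V. Cohen-Addad, J. Conroy, H. Le, M. Pilipczuk and M. Pilipczuk. Embedding planar graphs into graphs of treewidth $O(\log^3n)$. arXiv:2411.00216.
\bibitem{CCG98} M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. \emph{FOCS}, 1998.
\bibitem{CLPP23} V. Cohen-Addad, H. Le, M. Pilipczuk and M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. \emph{FOCS}, 2023.
\bibitem{FRT03} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{STOC}, 2003.
\bibitem{GKL03} A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. \emph{FOCS}, 2003.
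\bibitem{KPR93} P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. \emph{STOC}, 1993.
\bibitem{KLMN04} R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor. Measured descent: a new embedding method for finite metrics. \emph{FOCS}, 2004.
\bibitem{KP25} R. Krauthgamer and N. Petruschka. Lipschitz decompositions of finite $\ell_p$ metrics. \emph{SoCG}, 2025.
\bibitem{Le26} H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\e)$. arXiv:2611.31072.
\bibitem{Lee17} J. R. Lee. Separators in region intersection graphs. \emph{ITCS}, 2017.
\bibitem{LN05} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160, 2005.
\bibitem{Li10} S. Li. On constant factor approximation for earth mover distance over doubling metrics. arXiv:1002.4034, 2010.
\bibitem{LW49} L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. \emph{Bull. AMS} 55, 1949.
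\bibitem{NR25} A. Naor and K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543.
\bibitem{Ngu13} H. L. Nguyen. Approximate nearest neighbor search in $\ell_p$. arXiv preprint, 2013.
\bibitem{PRS94} S. Plotkin, S. Rao and W. D. Smith. Shallow excluded minors and improved graph decompositions. \emph{SODA}, 1994.
\bibitem{Tal04} K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. \emph{STOC}, 2004.
\end{thebibliography}

\appendix

\section{Proof of lemma \ref{L:frag}}

A \emph{$K_g$ minor of depth $r$} is a family of $g$ disjoint, pairwise adjacent vertex sets, each inducing a subgraph of radius at most $r$. We use the following theorem.

\begin{theorem}[\cite{PRS94}]\label{T:prs}
For all integers $l,g\ge1$, a graph with $n'\ge2$ vertices has either a $K_g$ minor of depth $O(l\log n')$, or a set of $O(n'/l+lg^2\log n')$ vertices whose deletion leaves components of size at most $2n'/3$.
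\end{theorem}

\begin{proof}[Proof of lemma \ref{L:frag}]
We call the given vertex sets of $H$ regions. We first show that, for each integer $r\ge0$, the graph $I$ has no $K_g$ minor of depth $r$ with $g=h^6(r+1)D+3$.

Suppose that $S_1,\dots,S_g$ is such a minor, with centers $z_1,\dots,z_g$. For each pair $\{a,b\}$, choose a path $P_{ab}\subseteq S_a\cup S_b$ from $z_a$ to $z_b$ with at most $2r+2$ vertices. An index $e\notin\{a,b\}$ \emph{conflicts} with $\{a,b\}$ if $S_e$ contains a neighbor of a vertex of $P_{ab}$. Each pair has at most $(2r+2)D$ conflicts. Among $h^2$ random distinct indices, the expected number of conflicts is at most
$$\frac{h^6}2\cdot\frac{(2r+2)D}{g-2}<1.$$
So there are distinct indices $a_i$ $(i\in[h])$ and $b_{ij}=b_{ji}$ $(i\ne j)$ with no conflicts among them.

Let $R_i$ be the region of $z_{a_i}$, and let $W_{ij}$ be the union of the regions on $P_{a_ib_{ij}}$. The set $W_{ij}$ is connected in $H$, contains $R_i$, and meets $W_{ji}$. Let $i\ne i'$. Since there are no conflicts, $R_i$ misses every $W_{i'j'}$, and $W_{ij}$ misses $W_{i'j'}$ unless $\{i,j\}=\{i',j'\}$.

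For $i<j$, take a path in $W_{ij}$ from $R_i$ to $W_{ji}$, and let $W'_{ij}$ be its part before it first meets $W_{ji}$. The $h$ sets
$$R_i\cup\bigcup_{j>i}W'_{ij}\cup\bigcup_{j<i}W_{ij}\qquad(i\in[h])$$
are connected, disjoint and pairwise adjacent. So $H$ has a $K_h$ minor, a contradiction.

Now apply theorem \ref{T:prs} to $I$ with $l=\lceil(n')^{1/5}\rceil$, taking $r=O(l\log n')$ from that theorem and $g$ as above. We obtain a separator of size
$$O\big((n')^{4/5}+h^{12}D^2(n')^{3/5}\log^3n'\big)=O\big(h^{12}D^2(n')^{4/5}\big).$$
The same holds for every induced subgraph of $I$. Delete such a separator from each component with more than $s$ vertices, and repeat until there is none. For a component of size $s'$, charge $O(h^{12}D^2(s')^{-1/5})$ to each of its vertices. The sizes for which a given vertex is charged exceed $s$, and each is at most $2/3$ of the previous one. So its total charge is $O(h^{12}D^2s^{-1/5})$.
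\end{proof}

\end{document}
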